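# How many neurons make a rhythm? Sharp size thresholds for noise-induced synchronization in FitzHugh–Nagumo networks with slow adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Excitable neurons with electrical coupling and independent noise can fire together in a regular rhythm. We ask how many neurons this takes. We study the stationary FitzHugh–Nagumo network at fixed noise and coupling as the timescale ratio $\varepsilon$ tends to zero, for sizes $n$ at most of order $L=\log(1/\varepsilon)$. We assume that the mean voltage is bistable at fixed adaptation, and that adaptation drives both states through the level at which they are equally stable. We prove that successive intervals between macroscopic spikes become asymptotically equal if and only if $n$ exceeds $(L-\log L)/\beta$ and falls short of $(L+\log\log L)/\beta_r$, in both cases by a diverging number of neurons. Here $\beta$ and $\beta_r$ are explicit free-energy barriers. The upper threshold is present only when the slow equation of the infinite network has a stable resting state. In that case a finite network oscillates where this equation predicts silence. Away from the upper threshold, the relative timing error is of the order of the inverse of the number of neurons in excess of the lower one.

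---

Noise can make excitable systems more regular [1]. For a single neuron, one mechanism is *self-induced stochastic resonance* (SISR). Weak noise carries the voltage over a barrier that adaptation slowly lowers, and the crossing occurs at an almost deterministic time [2,3]. Large populations can oscillate under noise that is far from weak [4]. Touboul, Piette, Venance and Ermentrout [5] traced these oscillations to a chain reaction started by a fraction of excited cells. They stressed that the effect is collective, and that the small-noise theory of one neuron does not apply to it. They simulated thousands of neurons, and their reduced model treats the population as infinite. This leaves a basic question: how large must a population be to sustain the collective rhythm?

The rigorous theory of these oscillations mostly concerns infinite populations. Luçon and Poquet [6] constructed a stable cycle when noise and coupling dominate the intrinsic dynamics, and Faugeras and Veltz [7] analyzed stationary states and local bifurcations. That size can act as a control parameter was discovered by Pikovsky, Zaikin and de la Casa [8]. Closest to our question, Toral, Mirasso and Gunton [9] found numerically that a FitzHugh–Nagumo ensemble, with noise on the recovery variables, is most regular at an intermediate size. They explained this by an effective noise of amplitude $n^{-1/2}$. We know of no theorem that determines which sizes are rhythmic.

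We give one for the network of [5], in the limit of slow adaptation, for $n=O(\log(1/\varepsilon))$ and under the two conditions (2) and (3) below. The mechanism is SISR of the network as a whole, over a barrier of free energy. The matching of timescales in [2,3] then suggests thresholds proportional to $\log(1/\varepsilon)$. We prove this and locate the thresholds to within a bounded number of neurons, which reveals the iterated logarithms in the abstract.

Small-noise theory does not give this result, since the noise is fixed and the dimension grows. Metastability of mean-field *gradient* systems has been studied in [10–13], but our network is irreversible and has $n$ slow variables. We use an exchange symmetry to show that these variables lock together. We then compare the probabilities of rare transitions, multiplicatively, with those of a gradient system. For the latter we borrow the Gaussian decomposition of Bauerschmidt, Bodineau and Dagallier [14], also used by Monmarché [12].

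Section 1 introduces the model and states the result. Section 2 describes a single transition of the network, and Section 3 deduces the thresholds. The estimates at fixed adaptation are proved in the Appendix.

## 1. Model and the Window of Network Sizes

### 1.1 The network and its free energy

The network of [5] has nonlinearity $f(v)=v(1-v)(v-a)$, and we take its input $I$ constant. Measure voltage from $v_c=(1+a)/3$ and adaptation from $f(v_c)+I$. The equations become

$$
\begin{cases}
dv^i=\big(\kappa v^i-(v^i)^3-w^i+J(m-v^i)\big)\,dt+\sigma\,dW^i,\\
dw^i=\varepsilon\,(bv^i+\gamma-w^i)\,dt,
\end{cases}
\qquad m=\frac1n\sum_{j=1}^n v^j, \tag{1}
$$

with $\kappa=(1-a+a^2)/3$ and $\gamma=bv_c-f(v_c)-I$. The Brownian motions $W^i$ are independent, and $b,J,\sigma>0$ are fixed. We write $\bar w=\frac1n\sum_i w^i$ and $D=\sigma^2/2$.

Let $U(x)=x^4/4+(J-\kappa)x^2/2$. Let $\nu_h$ be the probability measure with density proportional to $e^{(hx-U(x))/D}$, and let $M(h)$ be its mean. The free energy at adaptation level $w$ is

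$$
G_w(\varphi)=\frac{J\varphi^2}{2D}-\log\int e^{(J\varphi-w)x/D}\,\nu_0(dx).
$$

Its critical points solve $\varphi=M(J\varphi-w)$. Since $U$ is even and $U'$ is convex on $[0,\infty)$, the GHS inequality [15] says that $M$ is concave there. As $M$ is also odd, analytic and sublinear, $M'$ decreases strictly to zero on $[0,\infty)$. Our first assumption is *collective bistability*:

$$
JM'(0)>1. \tag{2}
$$

Define $h_f>0$ by $JM'(h_f)=1$, and set $\rho=M(h_f)$ and $w_f=J\rho-h_f$. The critical points form the N-shaped curve $(\varphi,w)=(M(h),JM(h)-h)$, with folds at $\pm(\rho,w_f)$. For $|w|<w_f$ there are three of them, all nondegenerate:

$$
m_-(w)<-\rho<m_u(w)<\rho<m_+(w).
$$

The minima $m_-$ and $m_+$ are the resting and excited states. The function $m_-$ is defined and decreasing on all of $(-w_f,\infty)$, and $m_+(w)=-m_-(-w)$.

The barrier protecting the resting state is

$$
B(w)=G_w(m_u)-G_w(m_-),\qquad B'(w)=\frac{m_u-m_-}{D}>0,\qquad B(-w_f)=0.
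$$

The barrier protecting the excited state is $B(-w)$. The two are equal at $w=0$, with common value

$$
\beta=B(0)=-\min G_0>0 .
$$

On the two branches, the slow equation of the infinite network is $\dot w=\varepsilon V_\pm(w)$, where

$$
V_\pm(w)=b\,m_\pm(w)+\gamma-w,\qquad V_\pm'\le-1,\qquad V_+(w)=2\gamma-V_-(-w).
$$

Our second assumption is

$$
0<\gamma<b\,m_+(0). \tag{3}
$$

It gives $V_-(0)<0<V_+(0)$, so adaptation carries each state through the level of equal stability. The case $-bm_+(0)<\gamma<0$ is its mirror image.

Following the vocabulary of [5], we call the parameters *clamped* if $V_-$ vanishes at some $w_r\in(-w_f,0)$. The slow equation then has a stable resting point, protected by the barrier $\beta_r=B(w_r)\in(0,\beta)$. Otherwise $V_-<0$ on $(-w_f,\infty)$.

### 1.2 Three regimes of size

A *macroscopic spike* is a passage of $m$ from $-\rho$ to $\rho$. Precisely, let $r_0$ be the first time $t\ge0$ with $m_t\le-\rho$. Let $s_k$ be the first time after $r_k$ with $m_t\ge\rho$, and $r_{k+1}$ the first time after $s_k$ with $m_t\le-\rho$. We call $[r_k,s_k]$ a *resting phase* and $[s_k,r_{k+1}]$ an *excited phase*. The interspike intervals are $T_k=s_{k+1}-s_k$ for $k\ge1$. With $L=\log(1/\varepsilon)$, put

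$$
n_-=\frac{L-\log L}{\beta},\qquad
n_+=\begin{cases}\dfrac{L+\log\log L}{\beta_r}&\text{for clamped parameters,}\\[1ex] +\infty&\text{otherwise.}\end{cases}
$$

**Theorem 1.** *Assume (2) and (3), and fix $K>0$. Let $\varepsilon\to0$ along a sequence, with $1\le n=n(\varepsilon)\le KL$, and consider any stationary solutions of (1).*

*(i) If $n-n_-\to+\infty$ and $n_+-n\to+\infty$, there are deterministic periods $\mathcal T=\mathcal T(\varepsilon)$ such that $T_k/\mathcal T\to1$ in probability for every $k\ge1$.*

*(ii) If $\min(n-n_-,\,n_+-n)$ is bounded above, then $\liminf\mathbb P(T_2>2T_1)>0$.*

*(iii) In case (i), suppose also that $\limsup n/n_+<1$. Then one may take*

$$
\mathcal T=\frac1\varepsilon\int_{-\xi}^{\xi}\Big(\frac1{V_+(w)}-\frac1{V_-(w)}\Big)dw,
\qquad\text{where } e^{-nB(-\xi)}=n\varepsilon. \tag{4}
$$

*For each $k\geq 1$ the variables $(n-n_-)(T_k/\mathcal T-1)$ are tight, while $(n-n_-)(T_2/T_1-1)$ does not tend to zero in probability.*

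*In particular, $T_2/T_1\to1$ in probability if and only if both differences in (i) tend to $+\infty$.*

The regimes have a simple interpretation. The network leaves rest at a rate of order $e^{-nB(\bar w)}$, and a drifting adaptation changes this rate by a constant factor in time $1/(n\varepsilon)$.

- *Random switching.* Below $n_-$, one has $e^{-n\beta}\gg n\varepsilon$. The network switches before adaptation has changed its rates, so adaptation cannot time the spikes.
- *Rhythm.* Between the thresholds, switching is negligible until $\bar w$ has moved many multiples of $1/n$ past zero. The rate then rises within a small fraction of the period.
- *Sporadic firing.* Above $n_+$, the adaptation comes within $1/n$ of $w_r$ in a time of order $\varepsilon^{-1}\log n$. The random wait that follows, of order $e^{n\beta_r}$, is longer.

For the values $a=b=4$, $I=0$ of [5], one has $\kappa=13/3$ and $\gamma=110/27$. As $\sigma\to0$, $M(h)$ converges to the minimizer of $U(x)-hx$, locally in $C^1$ away from $h=0$. The fixed point $\sqrt\kappa$ at $w=0$ therefore persists, and (2) and (3) hold at small noise. If $J>14/9$, the deterministic resting voltage $-5/3$ also persists on the lower branch, because there $h=70/27-5J/3<0$ and $JM'(h)\to J/(J+4)<1$. These parameters are clamped, yet they have a window of rhythmic sizes of width proportional to $L$.

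## 2. Statistical Mechanics of a Macroscopic Spike

In this section and the Appendix, $n\to\infty$ and $n\le KL$. The constants $c,C>0$ depend only on the fixed parameters and on $K$. Choose $0<w_1<w_2<w_3<w_f$ with $B(-w_1)\le1/(20K)$, and with $w_1>|w_r|$ for clamped parameters. Set

$$
\mathcal W=[-w_3,w_3],\qquad \ell=n^2,\qquad \Theta=\varepsilon^{-1/10}.
$$

The choice of $w_1$ ensures that

$$
e^{nB(-w_1)}\le\varepsilon^{-1/20}. \tag{5}
$$

### 2.1 Collective transitions at fixed adaptation

The *frozen network at level $w$* is the voltage equation of (1) with every $w^i$ equal to the constant $w$. Write $P^w_{\mathbf v}$ for its law when started from $\mathbf v\in\mathbb R^n$. Let $\tau_\pm$ be the exit times from

$$
A_-=\{m<\rho\},\qquad A_+=\{m>-\rho\}.
$$

A time interval is *crossed* if the path stays in neither of these two sets throughout it.

Let $\lambda_\pm$ be the principal Dirichlet eigenvalue in $A_\pm$, and $\alpha_\pm$ the associated quasi-stationary distribution. Started from $\alpha_\pm$, the time $\tau_\pm$ is exponential with rate $\lambda_\pm$ and independent of the exit point [16].

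**Proposition 2.** *The following hold uniformly in $w\in\mathcal W$ and $\mathbf v\in\mathbb R^n$, together with their mirror images.*

*(a) $\lambda_-\asymp e^{-nB(w)}$.*

*(b) The measure $P^w_{\mathbf v}(\mathbf v_\ell\in\cdot\,,\ \tau_->\ell)$ is within $e^{-cn^2}$ of $P^w_{\mathbf v}(\tau_->\ell)\,\alpha_-$ in total variation.*

*(c) For $t\le\ell$, $E^w_{\alpha_-}m_t=m_-(w)+O(1/n)$ and $E^w_{\alpha_-}m_t^2\le C$.*

*(d) Started from $\alpha_-$, the network stays in $A_+$ during $[\tau_-,\tau_-+\ell]$ with probability $1-o(1)$.*

*(e) Started from $\mathbf v$, the interval $[n^5,n^5+\ell]$ is crossed with probability $o(1)$.*

*Moreover, uniformly in $\mathbf v$ and in $w$ in a bounded subset of $[w_1,\infty)$:*

*(f) $E^w_{\mathbf v}m_\Theta\to m_-(w)$, and $E^w_{\mathbf v}m_\Theta^2$ is bounded.*

The proof is in the Appendix. The absence of any power of $n$ in (a) is essential, since such a factor would move the thresholds by a multiple of $\log L$.

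### 2.2 The adaptation variables lock together

An error of order $1/n$ in the adaptation changes the rates by a constant factor. We therefore need the $w^i$ to agree much more closely than this, including during spikes.

**Lemma 3.** *Stationary solutions exist. For every even $p$ they satisfy*

$$
\frac1n\sum_i\mathbb E\big[(v^i)^p+(w^i)^p\big]\le C_p,\qquad \|w^i-w^j\|_{L^p}\le C_p\sqrt\varepsilon .
$$

*The first bound holds for all $n$ and $\varepsilon$.*

*Proof.* The function $1+\sum(v^i)^2+(\varepsilon b)^{-1}\sum(w^i)^2$ and its powers are Lyapunov functions, because the cross terms cancel. So stationary laws exist and have all moments.

Stationarity of $(w^i)^p$ gives $\|w^i\|_p\le b\|v^i\|_p+\gamma$. Put $a_p=\frac1n\sum\mathbb E(v^i)^p$. Since $\sum(v^i)^{p-1}(m-v^i)\le0$, stationarity of $\sum(v^i)^p$ gives $a_{p+2}\le C_p(1+a_p)$. Jensen's inequality then proves the first bound.

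For the second bound we construct a corrector, as in averaging theory [17]. The network mixes exponentially slowly, but its antisymmetric observables relax quickly. Put $y=v^1-v^2$, $z=w^1-w^2$ and $\partial=\frac12(\partial_{v^1}-\partial_{v^2})$. Given $\mathbf w$, replace $w^1$ and $w^2$ by their average and freeze the resulting vector. Let $Q_t$ and $\mathcal L^0$ be the semigroup and generator of this voltage equation. The true voltage generator is $\mathcal L^0-z\partial$.

Under $Q_t$,

$$
dy=\big(\kappa-J-(v^1)^2-v^1v^2-(v^2)^2\big)y\,dt+\sigma\,d(W^1-W^2).
$$

Until it hits zero, $|y|$ is dominated by a scalar diffusion with drift $\kappa x-x^3/4$. Uniformly in $n$, $\mathbf w$ and the initial state, the hitting time thus has an exponential tail, and $Ey_t^2\le C(1+1/t)$. After that time the law of the process is invariant under exchange of neurons 1 and 2. Hence, for bounded $F$ antisymmetric under this exchange, and for $g_t=Q_ty$,

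$$
|Q_tF|\le Ce^{-ct}\|F\|_\infty,\qquad |g_t|\le C(1+t^{-1/2})e^{-ct}. \tag{6}
$$

The Jacobian of the flow solves $\dot Y=\big(\operatorname{diag}(\kappa-J-3(v^i)^2)+\frac Jn\mathbf 1\mathbf 1^{\mathsf T}\big)Y$. By comparison with the equation without the terms $-3(v^i)^2$, its entries are nonnegative, its norm is at most $e^{\kappa t}$, and its off-diagonal entries are at most $e^{\kappa t}/n$. Therefore

$$
|\nabla g_t|\le\sqrt2\,e^{\kappa t},\qquad \partial g_t\ge-e^{\kappa t}/n .
$$

The drift derives from a potential with Hessian at least $-\kappa$. The reverse Poincaré inequality [18] then gives $|\nabla Q_1F|\le C\|F\|_\infty$, independently of the dimension. With (6), this yields $|\nabla g_t|\le Ce^{-ct}$ for all $t$.

Next, $\partial_{w^k}g_t=-\int_0^tQ_{t-s}\partial_k^0g_s\,ds$, where $\partial^0_k=\partial_{v^k}$ for $k\ge3$ and $\partial_k^0=\frac12(\partial_{v^1}+\partial_{v^2})$ for $k=1,2$. The functions $\partial^0_kg_s$ are antisymmetric, so (6) gives $|\partial_{w^k}g_t|\le Cte^{-ct}$.

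Consequently $\Phi=\int_0^\infty g_t\,dt$ solves $\mathcal L^0\Phi=-y$, classically by elliptic regularity. The quantities $|\Phi|$, $|\nabla_{\mathbf v}\Phi|$ and $|\partial_{w^k}\Phi|$ are at most $C$. For large $n$,

$$
\partial\Phi\ge-\int_0^\infty\min\big(e^{\kappa t}/n,\;Ce^{-ct}\big)\,dt\ge-\frac1{2b}.
$$

Itô's formula for $\tilde z=z+\varepsilon b\Phi$ along (1) reads

$$
d\tilde z=-\varepsilon(1+b\,\partial\Phi)\,\tilde z\,dt+\varepsilon^2R\,dt+\varepsilon b\sigma\,\nabla_{\mathbf v}\Phi\cdot d\mathbf W,\qquad \|R\|_p\le C_pn .
$$

Stationarity of $\tilde z^p$ gives $\|\tilde z\|_p^2\le C_p(n\varepsilon\|\tilde z\|_p+\varepsilon)$. Since $n\le KL$, the claim follows. ∎

On a unit time interval, the suprema of $|m|$ and $|\bar w|$ have bounded moments, and each $w^i$ varies by $O(n\varepsilon)$ in $L^p$. By Markov's inequality and a union bound, for each fixed $N$ and with probability tending to one,

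$$
\max_i|w^i_t-\bar w_t|\le\varepsilon^{2/5},\qquad |m_t|+|\bar w_t|\le\varepsilon^{-1/10}\qquad\text{for all }t\le\varepsilon^{-N}. \tag{7}
$$

### 2.3 Comparison with the frozen network

Let $s$ be a stopping time and $w$ an $\mathcal F_s$-measurable level. Suppose that on $[s,s+\Theta]$ the voltages solve the frozen equation at level $w$, with an extra adapted drift of at most $2\varepsilon^{2/5}$ in each coordinate.

The logarithm of the Girsanov density then has quadratic variation at most $Cn\varepsilon^{7/10}$. Under either measure, it exceeds $\varepsilon^{1/3}$ in modulus with probability at most $2\exp(-c\varepsilon^{-1/30}/n)\le e^{-n^2}$. So, uniformly over events $E$ of the voltage path on this interval,

$$
\mathbb P(E\mid\mathcal F_s)=\big(1+O(\varepsilon^{1/3})\big)\,P^w_{\mathbf v_s}(E)+O(e^{-n^2}). \tag{8}
$$

This comparison remains accurate for events of probability $e^{-Cn}$.

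**Lemma 4.** *With probability tending to one, $|\bar w_0|\le w_2$ and $[0,\ell]$ is not crossed.*

*Proof.* By (7) and (8), the voltage path on $[0,\Theta]$, jointly with the initial state, is within $o(1)$ in total variation of the frozen path at level $\bar w_0$.

Let $\chi\ge0$ be Lipschitz with compact support in $[w_1,\infty)$. Stationarity of a primitive of $\chi$, evaluated at $\bar w$, gives the first equality in

$$
0=\mathbb E\big[\chi(\bar w_\Theta)(bm_\Theta+\gamma-\bar w_\Theta)\big]=\mathbb E\big[\chi(\bar w_0)V_-(\bar w_0)\big]+o(1).
$$

The second follows from Proposition 2(f) and the moment bounds. Since $V_-\le V_-(0)<0$ on the support of $\chi$, we get $\mathbb E\chi(\bar w_0)\to0$. The same argument with $V_+$ treats negative levels, and tightness of $\bar w_0$ gives the first claim. The second follows from Proposition 2(e) and stationarity. ∎

To use (8) at all times, we introduce a *truncated network*. It has the same noise and initial state, restricted to the event $|\bar w_0|\le w_2$:

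$$
\begin{aligned}
dv^i&=\big(\kappa v^i-(v^i)^3+J(m-v^i)-[\bar w]-\zeta^i\big)dt+\sigma dW^i,\\
d\bar w&=\varepsilon(b\tilde m+\gamma-\bar w)\,dt .
\end{aligned}
$$

Here $[\,\cdot\,]$ is the projection onto $\mathcal W$, and $\tilde m$ is $m$ cut off at $\pm\varepsilon^{-1/10}$. The process $\zeta^i$ is the difference $w^i-\bar w$ of the original network, cut off at $\pm\varepsilon^{2/5}$.

The two networks agree until a truncation becomes active. In the truncated one, $|\dot{\bar w}|\le C\varepsilon^{9/10}$, so (8) always holds with $w=[\bar w_s]$. When working with it, we project the arguments of $m_\pm$ and $B$ onto $\mathcal W$. The functions $V_\pm$ then have slopes in $[-C,-1]$ on all of $\mathbb R$.

### 2.4 Escape under a drifting adaptation

Fix a stopping time $s$, and let $\tau$ be the time elapsed from $s$ until $m\ge\rho$. Define the predicted adaptation and the integrated rate by

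$$
\dot\omega_t=\varepsilon V_-(\omega_t),\quad \omega_0=\bar w_s,\qquad H(t)=\int_0^te^{-nB(\omega_{t'})}\,dt' .
$$

For an excited phase, use $V_+$ and $B(-\omega)$ instead.

**Proposition 5.** *In the truncated network, let $p=\mathbb P(\tau>\ell\mid\mathcal F_s)$. The following statements and their mirror images hold with deterministic errors $o(1)$.*

*(a) Outside an event of conditional probability $o(1)$, $\tau>\ell$ implies that $|\bar w_{s+t}-\omega_t|\le C/n$ for all $t\le\tau$, and that the network stays in $A_+$ during $[s+\tau,s+\tau+\ell]$.*

*(b) For each fixed $x>0$,*

$$
p\,e^{-Cx}-o(1)\le\mathbb P\big(\tau>\ell,\ H(\tau)>x\mid\mathcal F_s\big)\le p\,e^{-x/C}+o(1).
$$

*Proof.* Condition on $\mathcal F_s$ and shift $s$ to zero. For $k\ge1$ put $S_k=\{\tau>k\ell\}$, and let $\mathcal G_k$ be generated by $\mathcal F_{(k-1)\ell}$ and $S_k$. This filtration records survival through the last block of length $\ell$, but not the position reached. Let $\hat w_k=[\bar w_{(k-1)\ell}]$.

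*Loss of memory.* Apply (8) at time $(k-1)\ell$, followed by Proposition 2(b). For events $E$ of the path on $[k\ell,(k+2)\ell]$, we obtain on $\{\tau\ge(k-1)\ell\}$

$$
\mathbb P(S_k\cap E\mid\mathcal F_{(k-1)\ell})=\big(1+O(\varepsilon^{1/3})\big)\,\mathbb P(S_k\mid\mathcal F_{(k-1)\ell})\,P^{\hat w_k}_{\alpha_-}(E)+O(e^{-2c_1n^2})
$$

for some $c_1>0$. Call $k$ exceptional if $\mathbb P(S_k\mid\mathcal F_{(k-1)\ell})<e^{-c_1n^2}$. For any fixed $C_0$, the probability that $S_k$ occurs for some exceptional $k\le e^{C_0n}$ is $o(1)$. We stop all sums and martingales below at the first exceptional index, or at $e^{C_0n}$. Before then, on $S_k$,

$$
\mathbb P(E\mid\mathcal G_k)=\big(1+O(\varepsilon^{1/3})\big)P^{\hat w_k}_{\alpha_-}(E)+O(e^{-c_1n^2}). \tag{9}
$$

*The exit.* By (9) and Proposition 2(a), the conditional probability of exiting in the next block is

$$
h_k=(1+o(1))\,\ell\,\lambda_-(\hat w_k),\qquad e^{-Cn}\le h_k\le e^{-cn}.
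$$

For $C_0$ large, the exit therefore occurs before block $e^{C_0n}$ with probability $1-o(1)$. The process $\mathbf 1_{S_k}\prod_{1\le j<k}(1-h_j)^{-1}$ is a $(\mathcal G_k)$-martingale. Stopping it when $\sum_{j<k}h_j$ first exceeds $x$ gives

$$
\mathbb P\Big(\sum_k\mathbf 1_{S_k}h_k>x\Big)=p\,e^{-x}+o(1). \tag{10}
$$

Now let $E$ be the event of exiting in the next block and then leaving $A_+$ within time $\ell$. Under $\alpha_-$ the exit time and exit point are independent, so (9) and Proposition 2(d) give $\mathbb P(E\mid\mathcal G_k)=o(h_k)$. Since $\mathbb E\sum\mathbf 1_{S_k}h_k\le1$, summation proves the last assertion of (a).

*The adaptation.* Suppose first that $n\le\delta L$, with $\delta$ small. Then $\bar w$ and $\omega$ move by at most $C\varepsilon^{9/10}\ell e^{C_0n}=o(1/n)$, and there is nothing to prove. Otherwise $e^{-c_1n^2}\le\varepsilon$. Put

$$
X_k=\mathbf 1_{S_k}\int_{k\ell}^{(k+1)\ell}\big(\tilde m_t-m_-(\hat w_k)\big)dt .
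$$

This variable is $\mathcal G_{k+2}$-measurable and bounded by $C\ell\varepsilon^{-1/10}$. By (9) and Proposition 2(c), $|\mathbb E[X_k\mid\mathcal G_k]|\le C\ell/n$.

Apply Azuma's inequality separately to even and odd indices. A sum of at most $1/\varepsilon$ consecutive terms $X_k-\mathbb E[X_k\mid\mathcal G_k]$ exceeds $\varepsilon^{-3/4}$ in modulus with probability at most $C\exp(-c\varepsilon^{-3/10}/\ell^2)$. The number of such sums is polynomial in $1/\varepsilon$. Hence, with probability $1-o(1)$, for all $t\le\tau$,

$$
\bar w_t=\bar w_0+\varepsilon\int_0^t\big(V_-(\bar w_{t'})+O(1/n)\big)dt'+e_t ,
$$

where $e_0=0$ and $|e_t-e_{t'}|\le C\varepsilon^{1/4}$ whenever $|t-t'|\le1/\varepsilon$. The slopes of $V_-$ lie in $[-C,-1]$. Variation of constants therefore gives $|\bar w_t-\omega_t|\le C/n+C\varepsilon^{1/4}$, which completes (a).

On this event, $\sum\mathbf 1_{S_k}h_k$ and $H(\tau)$ agree up to constant factors when $\tau>\ell$. So (b) follows from (10). ∎

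## 3. Emergence and Loss of the Rhythm

We now prove Theorem 1. Passing to subsequences, we may assume that $n$ is constant or tends to infinity. Constant $n$ is treated at the end of Section 3.2.

By Lemma 4, with probability tending to one the network stays in $A_-$ or in $A_+$ during $[0,\ell]$. Proposition 5 applies from time zero, and its part (a) lets us apply it to each later phase with $p\to1$ in probability. In particular, it covers a resting phase ending at $s_0$ and any fixed number of subsequent phases. In each of them, $H(\tau)$ and $1/H(\tau)$ are tight. We also have, for the phases after $s_0$:

> **(L)** If a duration $t$ is determined at the start of the phase and $H(t)\le x$, with $x$ fixed, then the phase lasts longer than $t$ with conditional probability at least $e^{-Cx}-o_P(1)$.

The truncations can now be removed. During a resting phase, $\omega\le\max(\omega_0,0)$. By (5), the time spent below $-w_1$ is $O_P(\varepsilon^{-1/20})$, so $\omega\ge\min(\omega_0,-w_1)-o_P(1)$. Excited phases are symmetric. Thus $|\bar w|\le w_2+o_P(1)$ throughout any fixed number of phases. Their total duration is $O_P(e^{Cn})$, which is polynomial in $1/\varepsilon$. By (7), the true and truncated networks agree on these phases with probability tending to one.

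Finally, $B'$ is bounded above and below by positive constants on $\mathcal W$. While $\omega$ descends from $x$ to $x'$ through a region where $V_-\le-c$, the increase of $H$ is therefore

$$
\int_{x'}^{x}\frac{e^{-nB(w)}}{\varepsilon|V_-(w)|}\,dw\;\asymp\;\frac{e^{-nB(x')}-e^{-nB(x)}}{n\varepsilon}. \tag{11}
$$

The mirror formula holds for excited phases.

### 3.1 Inside the window

Assume the hypotheses of (i). Then $n\asymp L$, and

$$
\log\big(n\varepsilon e^{n\beta}\big)=\beta(n-n_-)+O(1)\to\infty .
$$

Since also $(L-\log n)/n\ge1/(2K)$, equation (4) defines $\xi\in(0,w_1)$, and

$$
n\xi\asymp n-n_- . \tag{12}
$$

For clamped parameters, $n\le n_+$ gives $\xi\le|w_r|+o(1)$. In all cases $V_-(-\xi)\le o(1)$, so $V_+\ge\gamma$ up to a fixed distance beyond $\xi$.

By (11), a resting phase accumulates only $H=o(1)$ while $\omega>0$. It therefore ends with $\bar w\le C/n$, with probability tending to one. In the following excited phase, the value of $H$ on reaching level $x$ is of order

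$$
e^{\,n(B(-\xi)-B(-x))}-o(1).
$$

Tightness of $H(\tau)$ and of its inverse forces

$$
\bar w_{r_k}=\xi+O_P(1/n),\qquad k\ge1 .
$$

Along subsequences, one of the following two cases occurs.

*First case: $V_-(-\xi)\le-c$.* This holds under the hypothesis of (iii). The same argument applies to resting phases and gives $\bar w_{s_k}=-\xi+O_P(1/n)$ for $k\ge1$. Integrating the equations for $\omega$, we find

$$
T_k=\mathcal T+O_P\big(1/(n\varepsilon)\big),\qquad \mathcal T\asymp\xi/\varepsilon ,
$$

with $\mathcal T$ as in (4). By (12), this is the tightness in (iii).

To see that the error is not smaller, choose a large constant $A$. With probability at least $1/2$, the quantities $\varepsilon T_1$, $\varepsilon(r_3-s_2)$ and $\bar w_{r_3}$ are all within $A/n$ of their predicted values. On this event, $T_2>T_1+1/(n\varepsilon)$ as soon as the last resting phase survives until $\omega=-\xi-CA/n$. At that level $H$ is bounded in terms of $A$. By (L), the survival has probability bounded below, and (12) completes the proof of (iii).

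*Second case: the parameters are clamped and $\xi\to|w_r|$.* Excited phases last $O_P(1/\varepsilon)$. In a resting phase starting at $r_k$, $k\ge1$, use the slow time $\theta=\varepsilon t$ and put $\eta=-V_-'(w_r)$. Then $\omega-w_r\asymp e^{-\eta\theta}$, so

$$
R\,e^{-Cne^{-\eta\theta}}\le\frac{dH}{d\theta}\le R\,e^{-cne^{-\eta\theta}},
\qquad R=\frac{e^{-n\beta_r}}{\varepsilon}=\frac{e^{\beta_r(n_+-n)}}{\log L}.
$$

The hypothesis $n_+-n\to\infty$ says that $R\log n\to\infty$, and $\xi\to|w_r|$ gives $\log R=o(n)$. Put

$$
d=\max(1,\log R),\qquad \theta_*=\eta^{-1}\log(n/d)\to\infty ,
$$

and fix $\delta\in(0,1)$. At slow time $(1-\delta)\theta_*$,

$$
H\le\theta_*\exp\big(d-cd\,e^{\delta\eta\theta_*}\big)\to0 .
$$

At slow time $(1+2\delta)\theta_*$, we have $H\ge\delta\theta_*Re^{-o(d)}$. This diverges. Indeed, it is of order $R\log n$ when $R\le e$, and it is at least $\delta\theta_*$ when $R>e$. Hence $\varepsilon T_k/\theta_*\to1$ in probability.

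Every subsequence thus has a further subsequence along which (i) holds. Taking $\mathcal T$ to be a median of $T_1$ proves (i) for the whole sequence.

### 3.2 Too few neurons

Suppose that $n\to\infty$ and $n\le n_-+O(1)$. The increasing function $Y(w)=n\varepsilon e^{nB(w)}$ then satisfies $Y(0)=O(1)$. It changes by a bounded factor under shifts of order $1/n$. Consider a resting phase in which $\omega$ goes from $x$ to $x'$.

- We have $Y(x')=O_P(1)$. This is clear if $x'\le0$. Otherwise (11) gives $H(\tau)\le C/Y(x')$.
- We have $x'\ge\min(x,0)-O_P(1/n)$. Indeed, descending by $A/n$ at negative levels takes time at least $cA/(n\varepsilon)$, and so adds at least $cA/Y(0)$ to $H$.

The mirror statements hold for excited phases. After one phase of each kind, $Y(|\bar w|)$ is therefore tight at the end of every phase. In particular,

$$
t_*:=e^{nB(|\bar w_{s_1}|)}=O_P\big(1/(n\varepsilon)\big).
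$$

A phase of either kind starting at level $x$ has $\dot H\ge e^{-nB(|x|)}$ throughout. By induction, the four phases between $s_1$ and $s_3$ each last $O_P(t_*)$, and $\bar w$ stays within $O_P(1/n)$ of $\bar w_{s_1}$.

In $[s_2,s_3]$, select the resting phase if $\bar w_{s_1}\ge0$ and the excited phase otherwise. For $A$ large, the following event, known at the start of that phase, has probability at least $1/2$:

$$
T_1\le At_*,\qquad n\varepsilon t_*\le A,\qquad |\omega_0-\bar w_{s_1}|\le A/n .
$$

On it, $\omega$ stays within $CA^2/n$ of $\bar w_{s_1}$ up to time $2At_*$. Thus $H(2At_*)$ is bounded in terms of $A$. By (L), $T_2>2T_1$ with probability bounded below.

If $n$ is constant, the initial states are tight by Lemma 3. On a fixed time interval, the drift is bounded uniformly in $\varepsilon$ as long as the voltages and the initial state are bounded. By Girsanov's theorem, the voltages follow a thin tube around a prescribed piecewise linear path with probability bounded below. Choose a path along which $m$ first moves to $-2\rho$ and then spikes near times $2$, $3$ and $10$. Again $\liminf\mathbb P(T_2>2T_1)>0$.

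### 3.3 Too many neurons

Suppose that the parameters are clamped and $n\ge n_+-O(1)$. Put $t_*=e^{n\beta_r}$, so that $\varepsilon^{-1}\log n=O(t_*)$.

In a resting phase, $\omega\le w_r+1/n$ after time $C\varepsilon^{-1}\log n$. In an excited phase, $\omega\ge|w_r|$ after time $C/\varepsilon$, because $V_+(|w_r|)=2\gamma$. In both cases $\dot H\ge c/t_*$ from then on. Hence $T_1=O_P(t_*)$.

Since $\beta_r<\beta$, we have $n\varepsilon e^{n\beta}\to\infty$. By the mirror of (11), excited phases end with $\omega\ge0$, with probability tending to one. The resting phase starting at $r_3$ then has $\omega\ge w_r$, so $H(t)\le t/t_*$. Choose $A$ with $\mathbb P(T_1\le At_*)\ge1/2$, and apply (L) with $t=2At_*$. This gives $\liminf\mathbb P(T_2>2T_1)>0$.

This proves (ii). The final equivalence follows by applying (ii) to subsequences. ∎

## 4. Discussion

In the regime studied here, noise-induced synchronization and SISR are linked. The noise on individual neurons shapes the free energy $G_w$. Fluctuations of the finite population then cross its barrier at a time set by adaptation.

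The population required grows very slowly with the separation of timescales. For orientation, a numerical quadrature gives $\beta\approx1.3$ at the values $a=4$, $J=\sigma=1.5$ used in [5]. Dividing $\varepsilon$ by ten then raises $n_-$ by fewer than two neurons. The theorem is asymptotic, however, and does not give an exact threshold at a specified $\varepsilon$.

For clamped parameters, Theorem 1 establishes a form of the system size coherence resonance observed in [9]. The regular sizes form a whole interval, whose width is of order $L$ and whose edges have bounded width. Size also tunes the period, through (4).

We have made no claim for $n\gg L$, or when (2) or (3) fails. It would be interesting to add the high-frequency stimulation of [5]. Formal averaging suggests that it lowers $\kappa$ and thereby moves both thresholds, so that anti-resonance would depend on network size. We have not proved this.

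## Appendix: Transition Rates of the Frozen Network

We prove Proposition 2. The frozen generator $\mathcal L$, with semigroup $P_t$, is reversible for

$$
\mu\propto e^{n(Jm^2/2-wm)/D}\,\nu_0^{\otimes n},\qquad\text{with Dirichlet form }\ \mathcal E(u)=D\int|\nabla u|^2d\mu .
$$

### A.1 Two functional inequalities

**Smoothing.** Drive two solutions with the same noise. Their squared distance $R$ satisfies $\dot R\le2\kappa R-R^2/(2n)$, so $R\le Cn$ at time 1, whatever the initial states. For a potential with Hessian at least $-\kappa$, Wang's Harnack inequality [19] states that $(P_1u(\mathbf x))^2\le e^{C|\mathbf x-\mathbf y|^2}P_1u^2(\mathbf y)$, with $C$ independent of the dimension. Together these give $(P_2u(\mathbf x))^2\le e^{Cn}P_2u^2(\mathbf y)$. Integrating in $\mathbf y$,

$$
\|P_2u\|_\infty\le e^{Cn}\|u\|_{L^2(\mu)}. \tag{13}
$$

Also, for bounded $w$, the function $S(t)=E|\mathbf v_t|^2/n$ satisfies $\dot S\le C-S^2$. Hence $E_{\mathbf v}m_t^2\le C$ for $t\ge1$.

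**Reduction to one dimension.** Following [14], sample $\mathbf v$ from $\mu$ and set $\varphi=m+\sqrt{D/(nJ)}\,\mathcal N$, with $\mathcal N$ an independent standard Gaussian. Then $\varphi$ has density $\pi\propto e^{-nG_w}$. Given $\varphi$, the voltages are independent with law $\nu_{J\varphi-w}$. Write $\mathbf P$, $\mathbf E$ and $\|\cdot\|$ for the joint law, its expectation and its $L^2$ norm.

The potential $U$ is a bounded perturbation of a uniformly convex function. So the measures $\nu_h^{\otimes n}$ satisfy a Poincaré inequality uniformly in $h$ and $n$ [18]. For $\bar u(\varphi)=\mathbf E[u\mid\varphi]$ we have $\bar u'=\frac JD\operatorname{Cov}(u,\sum v^i\mid\varphi)$, and hence $\bar u'^2\le Cn\operatorname{Var}(u\mid\varphi)$. Therefore

$$
\mathbf E\operatorname{Var}(u\mid\varphi)+\frac1n\int\bar u'^2\,\pi\le C\,\mathcal E(u). \tag{14}
$$

We use Muckenhoupt's inequality [18] in the following form. For an interval $I$ and $x_0\in I$,

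$$
\int_I(g-g(x_0))^2\pi\le4\,\mathsf M\int_Ig'^2\pi .
$$

Here $\mathsf M$ is the supremum over $x\in I$ of the integral of $1/\pi$ between $x_0$ and $x$, multiplied by the integral of $\pi$ over the part of $I$ beyond $x$.

**Proof of (f).** Take $I=\mathbb R$ and $x_0=m_-(w)$, which is the unique global minimum of $G_w$. If $y$ lies between $x_0$ and $z$, then

$$
G_w(z)-G_w(y)\ge\max\big(-B(-w_1),\ c(z-y)^2-C\big).
$$

By (5), $\mathsf M\le C\varepsilon^{-1/20}$. By (14), the spectral gap is at least $c\varepsilon^{1/20}/n$. Then (13) gives $\|P_\Theta m-\mu(m)\|_\infty\to0$, and Laplace's method gives $\mu(m)=\mathbf E\varphi\to m_-(w)$.

**The two wells.** From now on $w\in\mathcal W$. Put

$$
\Omega_\pm=\{\pm(\varphi-m_u)>0\},\qquad p_\pm=\mathbf P(\Omega_\pm),\qquad Z=\mathbf P\big(|\varphi-m_u|\le2n^{-1/2}\big).
$$

Laplace's method gives $Z/p_\mp\asymp e^{-nB(\pm w)}$. It also shows that, given $\Omega_\pm$, the variable $m$ has mean $m_\pm+O(1/n)$ and variance $O(1/n)$. For $u\in H^1(\mu)$ and $a_\pm=\mathbf E[u\mid\Omega_\pm]$, we claim that

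$$
\|u-a_-\mathbf 1_{\Omega_-}-a_+\mathbf 1_{\Omega_+}\|^2+Z(a_+-a_-)^2\le C\,\mathcal E(u). \tag{15}
$$

On each interval of monotonicity of $G_w$, nondegeneracy gives $|G_w(x)-G_w(y)|\ge c(x-y)^2$. On either half-line bounded by $m_u$, with $x_0=m_\pm$, we thus have $\mathsf M\le C/n$. With (14), this bounds the first term.

On the two halves $I_\pm$ of the window defining $Z$, we have $\pi\asymp Z\sqrt n$. The one-dimensional Sobolev inequality gives

$$
Z\,(\bar u(m_u)-a_\pm)^2\le C\int_{I_\pm}\Big((\bar u-a_\pm)^2+\frac1n\bar u'^2\Big)\pi\le C\,\mathcal E(u),
$$

which bounds the second term.

### A.2 Rates and quasi-stationary distributions

Suppose that $u$ vanishes outside $A_-$. Since $\mathbf P(m\ge\rho\mid\Omega_+)\to1$, (15) gives $p_+a_+^2\le C\mathcal E(u)$. Hence

$$
\|u-a_-\mathbf 1_{\Omega_-}\|^2+Za_-^2\le C\,\mathcal E(u). \tag{16}
$$

**Proof of (a).** Inequality (16) gives $\lambda_-\ge cZ/p_-$. For the converse, test with the function of $m$ that equals 1 below $m_u$ and decreases linearly to 0 on $[m_u,m_u+n^{-1/2}]$. Its squared norm is at least $p_-/2$. Its energy is $D\,\mu(0\le m-m_u\le n^{-1/2})$. This is at most $CZ$, because the event $|\varphi-m|\le n^{-1/2}$ is independent of $\mathbf v$ and has fixed positive probability.

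**Proof of (b).** The killed semigroups $P^\pm_t$ are compact by (13). Applying (16) on the hyperplane $a_-=0$ shows that the second Dirichlet eigenvalue is at least $c$. Let $u_\pm\ge0$ be the principal eigenfunctions, extended by zero and normalized by $\mathbf E[u_\pm\mid\Omega_\pm]=1$. By (16) and (a),

$$
\|u_\pm-\mathbf 1_{\Omega_\pm}\|^2+\mathcal E(u_\pm)\le CZ,\qquad \|u_\pm\|^2=p_\pm\big(1+O(e^{-cn})\big). \tag{17}
$$

Recall that $\alpha_-\propto u_-\mu$, and put $\vartheta=\mu(u_-)/\mu(u_-^2)$. The spectral theorem and (13) give, for $|g|\le1$ and all $\mathbf v$,

$$
\big|P^-_\ell g(\mathbf v)-e^{-\lambda_-\ell}\,\vartheta\,u_-(\mathbf v)\,\alpha_-(g)\big|\le e^{Cn-c(\ell-2)} .
$$

Comparing with the case $g=1$ proves (b).

**Proof of (c).** The case $g=1$ also shows that $\vartheta u_-\le1+O(e^{-cn})$. Averaging over $\Omega_-$ gives $\vartheta\le1+O(e^{-cn})$. Conversely $\mu(u_-)\ge p_-$, so (17) gives $\vartheta=1+O(e^{-cn})$. In particular $u_\pm$ are bounded, and

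$$
P_{\mathbf v}^w(\tau_\pm>\ell)=u_\pm(\mathbf v)+O(e^{-cn}). \tag{18}
$$

It also follows that $\mathbf E[u_-;\Omega_+]=O(e^{-cn})p_-$. With (17), this shows that $\alpha_-$ is within $O(e^{-cn})$ in total variation of the law of $\mathbf v$ given $\Omega_-$.

Since $\alpha_-P_t\ge e^{-\lambda_-t}\alpha_-$, the same is true of $\alpha_-P_t$ for $t\le\ell$. Finally $\alpha_-P_t\le e^{\lambda_-}\alpha_-P_{t+1}$, so the second moment of $m$ under these laws is bounded. The Cauchy–Schwarz inequality proves (c).

### A.3 Transitions do not rebound

**Proof of (d).** Put $q=1-u_+$. By (18), it suffices to show that $E_{\alpha_-}q(\mathbf v_{\tau_-})\to0$.

Let $S=\{m\ge m_u\}$. The joint density at $(\mathbf v,m_u+x)$ equals its value at $(\mathbf v,m_u)$ multiplied by

$$
\exp\Big(\frac{nJ}{D}\big(x(m-m_u)-x^2/2\big)\Big).
$$

Integrating over $S$ and $x<0$ gives $\mathbf P(S\cap\Omega_-)\le C\pi(m_u)n^{-1/2}\le CZ$. By (17),

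$$
\|u_-\mathbf 1_S\|^2+\|q\mathbf 1_S\|^2\le CZ .
$$

Choose a smooth function $\chi$ of $m$, with values in $[0,1]$, equal to 0 below $m_u$ and to 1 above $\rho$, and with bounded derivatives. Then $|\nabla\chi|\le Cn^{-1/2}$. The function $F=\chi q$ is smooth and bounded, and $\mathcal LF\in L^2(\mu)$. Dynkin's formula under the quasi-stationary law reads

$$
\lambda_-\,E_{\alpha_-}F(\mathbf v_{\tau_-})=\alpha_-\big((\mathcal L+\lambda_-)F\big).
$$

On $S$ we have $\mathcal Lq=\lambda_+u_+$. Integrating the term containing $\mathcal L\chi$ by parts, we obtain

$$
\lambda_-\mu(u_-)\,E_{\alpha_-}q(\mathbf v_{\tau_-})
=\lambda_+\mu(\chi u_-u_+)+\lambda_-\mu(\chi u_-q)+D\,\mu\big((u_-\nabla q-q\nabla u_-)\cdot\nabla\chi\big).
$$

By Cauchy–Schwarz, the three terms are $O(Z\sqrt{\lambda_+})$, $O(Z\lambda_-)$ and $O(Zn^{-1/2})$. Since $\lambda_-\mu(u_-)\asymp Z$, the expectation is $O(n^{-1/2})$.

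**Proof of (e).** Let $P_t^0$ be the semigroup killed outside $A_-\cap A_+$. Paths that cross a block of length $\ell$ have the kernel

$$
\mathsf X=P_\ell-P_\ell^--P_\ell^++P_\ell^0 .
$$

Let $\Pi_\pm$ be the orthogonal projections onto $u_\pm$, and $\Pi$ the projection onto their span. All errors below are in operator norm on $L^2(\mu)$.

By (17), $\Pi_-\Pi_+=o(1)$ and $\Pi=\Pi_-+\Pi_++o(1)$. The Dirichlet spectral gaps give $P_t^\pm=\Pi_\pm+o(1)$ for $t=\ell/2$ and $t=\ell$. As kernels, $0\le P^0_\ell\le P^-_{\ell/2}P^+_{\ell/2}$, so $P_\ell^0=o(1)$.

By (15) and (17), $\|(1-\Pi)u\|^2\le C\mathcal E(u)+o(1)\|u\|^2$. Since $\mathcal E(P_\ell u)\le\|u\|^2/\ell$, we get $(1-\Pi)P_\ell=o(1)$. Also $\|P_\ell u_\pm-u_\pm\|^2\le\ell\lambda_\pm\|u_\pm\|^2$, so $P_\ell=\Pi+o(1)$. Altogether $\|\mathsf X\|\le1/2$ for large $n$.

By (13), the $n^2$ consecutive blocks following time 2 are all crossed with probability at most $e^{Cn}2^{-n^2}$. Consider the first uncrossed block, and a set $A_\pm$ containing the path during it. By (b), the law at its end may be replaced by $\alpha_\pm$, with total error $O(n^2e^{-cn^2})$. By (a), the network then stays in $A_\pm$ for a further time $2n^5$ with probability $1-o(1)$. This covers $[n^5,n^5+\ell]$. ∎
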